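# A Direct Proof of the Structural Online Margin Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohri and Yang bound the online error of an ensemble by its margin loss plus a mixture-weighted average of sequential Rademacher complexities. We give an elementary proof of their theorem, with the same constant 6, for arbitrary families of bounded functions. It combines a Perceptron-type mistake bound with a conversion of $m$ mistakes into regret $\sqrt{6mT}$. It uses no minimax theorem, symmetrization, contraction inequality or sparsification of ensembles. The only result it imports is the regret bound for exponential weights.

## 1 Introduction

An ensemble may draw its base predictors from families $\mathcal H_1,\dots,\mathcal H_p$ of very different complexity. A good guarantee should then charge each family in proportion to the weight it receives. Cortes, Mohri and Syed [7] proved such a bound in the batch setting. Its online counterpart is the main theorem of Mohri and Yang [11, Theorem 2].

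Their proof approximates an ensemble by $n$ sampled base predictors and aggregates up to $p^n$ strategies. Each strategy is supplied by a margin bound for a single family [13, Proposition 25]. Most of the difficulty lies in that bound, which rests on minimax duality, sequential symmetrization and Lipschitz contraction. In the journal version [14], duality requires topological assumptions. Contraction is stated there with an extra factor $O(\log^{3/2}T)$, whose removal is listed as open. Block, Dagan and Rakhlin [4] remove the factor under growth conditions on the family.

This paper proves the theorem without these tools. In Section 3, we state it and derive it from two lemmas, which are proved in Section 4. Section 5 compares the result with the original. It also shows that, if the single-family bound is granted, the rest of the original proof can be replaced by one paragraph.

## 2 Notation and preliminaries

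Fix a horizon $T$ and nonempty families $\mathcal H_1,\dots,\mathcal H_p\subset[-1,1]^{\mathcal X}$ with union $\mathcal H$. We take $p\ge2$, since a single family can be listed twice. Write

$$R_k=\mathfrak R_T^{\rm seq}(\mathcal H_k)=\frac1T\sup_{\mathbf x}\mathbb E\sup_{h\in\mathcal H_k}\sum_{t=1}^T\sigma_th(x_t(\boldsymbol\sigma)).$$

Here the $\sigma_t$ are independent uniform signs, and $\mathbf x$ ranges over trees: $x_t(\boldsymbol\sigma)\in\mathcal X$ depends only on $\sigma_1,\dots,\sigma_{t-1}$.

We identify an example $z=(x,y)\in\mathcal X\times\{\pm1\}$ with the linear functional $z(f)=yf(x)$. The function $f$ *errs* on $z$ if $z(f)<0$.

A *learner* $P$ maps finite sequences of examples to $\operatorname{conv}(\mathcal H)$. A *mistake run* of $P$ is a sequence $z_1,\dots,z_M$ such that $P(z_1,\dots,z_{s-1})$ errs on $z_s$ for every $s$.

A *strategy* $a$ maps each history $z_1,\dots,z_{t-1}$ to a finitely supported distribution on $\operatorname{conv}(\mathcal H)$. In particular, it does not see $x_t$. On a given sequence, $a_t\in[0,1]$ denotes its probability of error at time $t$, and

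$$L(a)=\sum_{t=1}^Ta_t,\qquad \|a-b\|=\sum_{t=1}^T|a_t-b_t|.$$

A mixture of strategies, with weights depending on the history, is again a strategy. Its loss is the corresponding mixture of losses.

**Exponential weights** [6, Theorem 2.2]. Suppose $N$ experts have losses in an interval of length $c$. With learning rate $\nu$, after any number $M$ of rounds, the cumulative loss of the exponentially weighted mixture exceeds that of each expert by at most $(\log N)/\nu+\nu c^2M/8$. For $c=1$ and $M=T$, tuning $\nu$ gives $\sqrt{(T/2)\log N}$.

## 3 Margin guarantee for structural online learning

**Theorem 1.** *There is a strategy $\pi$ such that, for every sequence $(x_t,y_t)_{t\le T}$, every $\gamma>0$ and every convex combination $f=\sum_{i=1}^q\alpha_ih_i$ with $h_i\in\mathcal H_{k_i}$,*

$$\frac{L(\pi)}T\le\frac1T\sum_{t=1}^T1_{\{y_tf(x_t)<\gamma\}}+\frac6\gamma\sum_{i=1}^q\alpha_iR_{k_i}+\frac6\gamma\sqrt{\frac{\log p}{2T}}+\sqrt{\frac6T}+\sqrt{\frac{\log T}{2T}}.$$

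For $\gamma>1$, the first term on the right equals one. For $\gamma\le1$, the last three terms are $\widetilde{\mathcal O}\big(\gamma^{-1}\sqrt{(\log p)/T}\big)$. Taking the infimum over $\gamma$ and $f$ therefore gives [11, Theorem 2].

For $f$ with a given decomposition, set

$$\beta=\sqrt{\frac{\log p}{2T}},\qquad r(f)=\beta+\sum_i\alpha_iR_{k_i}.$$

The first lemma treats sequences that $f$ separates with margin $\gamma$. The second removes the separability assumption. In both, $m$ is an integer with $1\le m\le T/6$.

**Lemma 1.** *There is a learner $P_m$ with the following property. If $m\ge6T\,r(f)^2/\gamma^2$, then every mistake run of $P_m$ whose examples all satisfy $z(f)\ge\gamma$ has length at most $m$.*

**Lemma 2.** *For every learner $P$ there is a strategy $a$, depending only on $P$, $m$ and $T$, with the following property. Let $z_1,\dots,z_T$ and $S\subset[T]$ be such that no subsequence of $(z_t)_{t\in S}$ of length greater than $m$ is a mistake run of $P$. Then*

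$$L(a)\le T-|S|+\sqrt{6mT}.$$

*Proof of Theorem 1.* The claim is trivial for $T<6$. Otherwise, apply Lemma 2 to each $P_m$, and let $\pi$ combine the resulting strategies by exponential weights. This costs at most $\sqrt{(T/2)\log T}$.

Given $f$ and $\gamma$, let $S=\{t:z_t(f)\ge\gamma\}$ and $m=\lceil6T\,r(f)^2/\gamma^2\rceil$. Then

$$L(\pi)\le T-|S|+\sqrt{6mT}+\sqrt{(T/2)\log T}.$$

This follows from the two lemmas if $m\le T/6$, and from $L(\pi)\le T$ otherwise. Finally, $\sqrt{6mT}\le6T\,r(f)/\gamma+\sqrt{6T}$. □

## 4 Algorithms for the two lemmas

### 4.1 A learner for separable sequences

Averaging the Rademacher complexity over the depth of the tree produces a potential with small second differences. This is all that the Perceptron argument needs.

*Proof of Lemma 1.* Let $\rho=\sqrt{m/(6T)}\le1/6$, and take the step size $\kappa=\lfloor1/(2\rho)\rfloor$.

*One family.* Fix $k$. For a finite linear combination $\Lambda$ of examples, define

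$$W_n(\Lambda)=\sup_{\mathbf x}\mathbb E\sup_{h\in\mathcal H_k}\Big[\Lambda(h)+\sum_{t=1}^n\sigma_th(x_t(\boldsymbol\sigma))\Big],\qquad U=\frac1T\sum_{n=0}^{T-1}W_n.$$

Jensen's inequality gives $W_0\le W_1\le\dots\le W_T$, and splitting the supremum gives $W_T\le W_0+TR_k$. Hence $U(0)\le TR_k$, and $U(\Lambda)\ge\Lambda(h)$ for all $h\in\mathcal H_k$.

For $z=(x,y)$, joining two trees under a root labeled $x$ shows that

$$W_n(\Lambda+z)+W_n(\Lambda-z)\le2W_{n+1}(\Lambda).\tag{1}$$

Subtract $2W_n(\Lambda)$ and average over $n$. The right side telescopes, so

$$U(\Lambda+z)-2U(\Lambda)+U(\Lambda-z)\le2R_k.\tag{2}$$

For each $n<T$, choose a tree and hypotheses $h_{n,\boldsymbol\sigma}\in\mathcal H_k$ that attain $W_n(\Lambda)$ to within $\beta$. Let $f_\Lambda\in\operatorname{conv}(\mathcal H_k)$ be the average of $h_{n,\boldsymbol\sigma}$ over $\boldsymbol\sigma$ and then over $n$. The same choices are available in $W_n(\Lambda-z)$. Thus, for every $z$,

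$$U(\Lambda)-U(\Lambda-z)\le z(f_\Lambda)+\beta.$$

By (2), each further increment in the direction $z$ exceeds the previous one by at most $2R_k$. Summing $\kappa$ increments gives

$$U(\Lambda+\kappa z)-U(\Lambda)\le\kappa\big(z(f_\Lambda)+\beta\big)+\kappa(\kappa+1)R_k.$$

At time $s$, play $f_{s,k}=f_\Lambda$ with $\Lambda=\kappa(z_1+\dots+z_{s-1})$. Sum the last inequality over $s\le M$ and divide by $\kappa$. For every $h\in\mathcal H_k$,

$$\sum_{s=1}^Mz_s(h-f_{s,k})\le R_k\Big(\frac T\kappa+(\kappa+1)M\Big)+\beta M.\tag{3}$$

*All families.* Let $P_m$ play the exponentially weighted average $f_s$ of $f_{s,1},\dots,f_{s,p}$, with losses $-z_s(f_{s,k})\in[-1,1]$ and rate $2\kappa\beta$. Since $\log p=2T\beta^2$, its regret is at most $\beta T/\kappa+\beta\kappa M$. Add this to (3) for $h=h_i$ and average with weights $\alpha_i$:

$$\sum_{s=1}^Mz_s(f-f_s)\le r(f)\Big(\frac T\kappa+(\kappa+1)M\Big).$$

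On a mistake run as in the statement, the left side is at least $\gamma M$, and $r(f)\le\rho\gamma$. Writing $u=\rho\kappa$ and rearranging gives

$$M\,u(1-\rho-u)\le\rho^2T=m/6.$$

We have $u\in[\frac12-\rho,\frac12]$. At both ends of this interval, the concave function $u(1-\rho-u)$ equals $\frac12(\frac12-\rho)\ge\frac16$. Thus $M\le m$. □

The functions $W_n$ are the conditional sequential Rademacher complexities of [12]. Deriving smooth potentials from martingale inequalities goes back to Pisier; see [16] for its use in online learning. Combining one linear learner per family is the design of SOL.Boost [11].

### 4.2 Mistake-to-regret conversion

The classical conversion [3, 9] guesses the rounds on which the learner should update, and loses a factor $\sqrt{\log(T/m)}$. We avoid this loss by guessing coarsely first and then refining. The next lemma shows that a refinement is cheap when it changes few losses.

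**Lemma 3.** *Let $E_0,\dots,E_n$ be finite nonempty sets of strategies. Let $\theta_j=4^j\theta_0>0$, with $\theta_j\le3/8$ for $1\le j\le n$. There is a strategy $a$ such that, on every sequence and for all $g^0\in E_0,\dots,g^n\in E_n$,*

$$L(a)\le L(g^n)+\sqrt{\frac T2\log|E_0|}+\sum_{j=1}^n\Big(\theta_j\|g^j-g^{j-1}\|+\frac{4\log|E_j|}{3\theta_j}\Big).$$

*Proof.* Put $\phi_\theta(u)=-\theta^{-1}\log(1-\theta u)$, so that $u\le\phi_\theta(u)\le u+\theta u^2$ when $|\theta u|\le\frac12$. Let $\eta_j=\frac34\theta_j$. Since $\eta_j(u+v)=\frac34\theta_ju+\frac14\eta_{j+1}v$, convexity of $-\log$ gives

$$\phi_{\eta_j}(u+v)\le\phi_{\theta_j}(u)+\phi_{\eta_{j+1}}(v)\tag{4}$$

whenever the right side is defined.

For every strategy $b$, set $A^n[b]=b$. For $j=n,\dots,1$, let $A^{j-1}[b]$ mix the strategies $A^j[g]$, $g\in E_j$, with weights at time $t$ proportional to

$$\prod_{s<t}\big(1-\eta_j(A^j[g]_s-b_s)\big).$$

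The total weight starts at $|E_j|$ and is multiplied in round $t$ by $1-\eta_j(A^{j-1}[b]_t-b_t)$. It always dominates each single weight. Taking logarithms, for every $g\in E_j$,

$$\sum_t\phi_{\eta_j}(A^{j-1}[b]_t-b_t)\le\frac{\log|E_j|}{\eta_j}+\sum_t\phi_{\eta_j}(A^j[g]_t-b_t).$$

Write $D_j=\sum_t\phi_{\eta_{j+1}}(A^j[g^j]_t-g^j_t)$. Take $b=g^{j-1}$ and $g=g^j$, and apply (4) with $u=g^j_t-g^{j-1}_t$. Since $u^2\le|u|$,

$$D_{j-1}\le\frac{\log|E_j|}{\eta_j}+L(g^j)-L(g^{j-1})+\theta_j\|g^j-g^{j-1}\|+D_j.$$

Sum over $j$, using $D_n=0$ and $D_0\ge L(A^0[g^0])-L(g^0)$. The claim follows by letting $a$ combine the strategies $A^0[g]$, $g\in E_0$, by exponential weights. □

*Proof of Lemma 2.* Let $\theta_j=100\cdot4^j\sqrt{m/T}$ and $\lambda_j=\min\{1,\theta_j^2\}$. Let $n\ge0$ be the least index with $\theta_n>3/32$. Then $\theta_j\le3/8$ for $1\le j\le n$, and $2\sum_{j=1}^n\theta_j\le1$.

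*The experts.* For $J\subset[T]$, let $g_J$ play $P((z_s)_{s\in J,\,s<t})$ at time $t$. Draw $\xi_1,\dots,\xi_T$ independently and uniformly from $[0,1]$, and define the nested sets

$$E_j=\{g_J:\ |J|\le m,\ \xi_t\le\lambda_j\text{ for all }t\in J\}.$$

Since $T\lambda_j\ge m$, Jensen's inequality gives

$$\mathbb E\log|E_j|\le\log\sum_{i=0}^m\frac{(T\lambda_j)^i}{i!}\le m\log\frac{eT\lambda_j}m\le m(10.22+3j).\tag{5}$$

Apply Lemma 3 to these sets, and let $a$ be the average over $\xi$ of the resulting strategy. This is a finite mixture.

*The chain.* Fix the sequence and $S$. Build $J_j$ in time order, including $t$ exactly when $t\in S$, $\xi_t\le\lambda_j$, and $P((z_s)_{s\in J_j,\,s<t})$ errs on $z_t$. These rounds form a mistake run within $S$. Hence $|J_j|\le m$, and $g^j:=g_{J_j}$ belongs to $E_j$.

Let $M_j$ count the errors of $g^j$ on $S$. Whether $g^j$ errs at time $t$ is independent of $\xi_t$, so

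$$\lambda_j\,\mathbb EM_j=\mathbb E|J_j|\le m.\tag{6}$$

Outside $S$ we have no control of $g^j$, but each correct prediction there lowers its excess loss $d_j=L(g^j)-(T-|S|)$. Precisely,

$$\sum_t|g^j_t-1_{\{t\notin S\}}|=2M_j-d_j.$$

Choose $i\in\{0,\dots,n\}$ to minimize $d_i$. By the triangle inequality, for $1\le j\le n$,

$$0\le\|g^j-g^{j-1}\|\le2(M_j+M_{j-1}-d_i).$$

Use the chain $g^0,\dots,g^i,g^i,\dots,g^i$ in Lemma 3, which is allowed because the sets are nested. Its increments obey the same bounds. The total coefficient of $d_i$ is $1-2\sum_{j=1}^n\theta_j\in[0,1]$, and $d_i\le d_n\le M_n$. Therefore

$$L(a)-(T-|S|)\le\mathbb E\bigg[M_n+\sqrt{\frac T2\log|E_0|}+\sum_{j=1}^n\Big(2\theta_j(M_j+M_{j-1})+\frac{4\log|E_j|}{3\theta_j}\Big)\bigg].\tag{7}$$

*The constant.* Suppose first that $\theta_0\le1$, so that $\lambda_j=\theta_j^2$ for all $j\le n$. By (5) and (6), the $j$th summand in (7) has mean at most $(34+14+4j)\,m/\theta_j$. Also,

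$$\mathbb EM_n\le\frac m{\theta_n^2}\le\frac{32m}{3\theta_n}\le\sum_{j>n}\frac{34m}{\theta_j}.$$

Hence the right side of (7) is at most

$$\sqrt{mT}\Big(\sqrt{5.11}+\frac1{100}\sum_{j\ge1}\frac{48+4j}{4^j}\Big)\le(2.261+0.18)\sqrt{mT}<\sqrt{6mT}.$$

If $\theta_0>1$, then $n=0$, $\lambda_0=1$, and $u=m/T$ lies in $(10^{-4},\frac16]$. The right side of (7) is then at most $\sqrt{mT}\big(\sqrt u+\sqrt{\frac12\log(e/u)}\big)$. The factor in parentheses is at most $0.1+2.261$ for $u\le0.01$, and at most $0.41+1.68$ otherwise. Both are below $\sqrt6$. □

Neither the rate $\sqrt{mT}$ nor the use of chaining to reach it is new. Alon et al. [1] obtained this rate for binary Littlestone classes. Ashkezari and Ben-David [2] obtained it for arbitrary label spaces, where the available cover is one-sided, as it is here. Livni and Singla [10] chain experts over nested subsamples, and hierarchies of experts appear in [5]. The weights in Lemma 3 are those of the Prod algorithm run against a benchmark [15], and (6) is a known subsampling argument [8]. Theorem 1 requires a version that plays only the learner's own hypotheses and has a small constant. Inequality (4) and stopping the chain at its best level provide one.

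## 5 Comparison with the original proof

Neither observation below is used in the proof of Theorem 1.

**The remainder term.** Let $w=\sqrt{\log p}/\gamma$ and $B=T/(36w^2)$. The explicit remainder at the end of the proof in [11], multiplied by $\sqrt T$, is

$$6w+6\sqrt{\lceil\gamma^{-2}\log B\rceil\log p}+3+\log\log\tfrac3{2\gamma}.$$

That bound is informative only when $\gamma\le1$ and $B>1$. In this range the expression is at least $6w+2+4\max\{1,\sqrt{\log B}\}$. Our remainder, multiplied by $\sqrt T$, is at most $5.25w+3.8+0.71\sqrt{\log B}$, because $\log T\le\log36+\log B+2w^2$. Thus Theorem 1 also implies the explicit form of the original bound.

**If the single-family bound is granted.** As quoted in [11], that bound gives each $\mathcal F\subset[-1,1]^{\mathcal X}$ a randomized strategy on $\mathcal F$ whose average error exceeds the $\gamma$-margin loss of any $f\in\mathcal F$, for any $\gamma$, by at most

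$$\frac4\gamma\mathfrak R_T^{\rm seq}(\mathcal F)+\frac{3+\log\log(1/\gamma)}{\sqrt T}.$$

The structural bound then follows without sampling. Fix a tree and put $Z_k=\sup_{h\in\mathcal H_k}\sum_t\sigma_th(x_t(\boldsymbol\sigma))-TR_k$. Let $\Lambda_t(h)=\sum_{s\le t}\sigma_sh(x_s(\boldsymbol\sigma))$. By (1), $W_{T-t}(\Lambda_t)-TR_k$ is a supermartingale from $0$ to $Z_k$, and its two possible next values differ by at most $2$. Hoeffding's lemma gives $\mathbb Ee^{\nu Z_k}\le e^{\nu^2T/2}$ for $\nu>0$, so $\mathbb E\max_kZ_k\le\sqrt{2T\log p}$. On the class $\mathcal F_c$ of ensembles with $\sum_i\alpha_iR_{k_i}\le c$, every Rademacher sum is at most $Tc+\max_kZ_k$. Hence $\mathfrak R_T^{\rm seq}(\mathcal F_c)\le c+2\beta$. Exponential weights over the strategies for the nonempty $\mathcal F_c$, $c\in\{1/T,2/T,\dots,1\}$, now gives [11, Theorem 2] with $4$ in place of $6$.

## 6 Conclusion

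The structural margin bound is the composition of a mistake bound $m\approx6T\,r(f)^2/\gamma^2$ with a regret bound $\sqrt{6mT}$. The mixture weights enter once, by linearity, in the separable case. The argument applies to arbitrary families of bounded functions, with no compactness or measurability assumptions. It gives no guarantee of computational efficiency and does not settle the sequential contraction question of [14].
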